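# AnchorX: Near-Optimal Sharing of Predictions in Federated Deep X-Risk Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many individual predictions must leave the clients when a deep X-risk is optimized in federated learning (FL). An X-risk couples examples stored on different machines. Existing algorithms therefore supplement federated **averaging** with federated **merging**, which publishes the model's outputs on individual examples. FeDXL merges $O(\epsilon^{-4})$ predictions to reach an $\epsilon$-stationary point. We prove that the worst-case optimal number is $\tilde\Theta(\epsilon^{-2})$, and that it is $\tilde\Theta(\epsilon^{-1})$ for convex objectives.

Our algorithm runs for $O(\epsilon^{-2})$ rounds and merges $O(\log^2(1/\epsilon))$ predictions per round on average, independently of the dimensions and of the amount of data. It extends to every sufficiently smooth function of the pooled prediction distribution. The lower bounds hold for randomized algorithms with unlimited computation and exponentially many, exponentially accurate averages. We also show that averaging alone needs exponential resources for the ordinary hinge loss on embedding similarities.

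## 1. Introduction

We study the **deep X-risk optimization (DXO)** problem

$$
\min_{w\in\mathbb R^d}F(w)=\mathbb E_{z\sim P}\,f\Big(\mathbb E_{z'\sim P'}\,\ell\big(h(w,z),h(w,z')\big)\Big). \tag{1}
$$

Client $i\in[N]$ stores finite data sets $\mathcal S_1^i$ and $\mathcal S_2^i$. A draw from $P$ picks a uniform client $i$ and then a uniform element of $\mathcal S_1^i$, and $P'$ is defined likewise from the sets $\mathcal S_2^i$. The vector $h(w,z)\in\mathbb R^{d_o}$ is the prediction of model $w$ on example $z$. Problem (1) covers AUC and partial AUC maximization, metric learning and contrastive learning (Yang, 2022).

In empirical risk minimization (ERM), the gradient is a mean of quantities that each involve one example, so the server needs only averages. In (1), the two arguments of $\ell$ usually come from different clients. Guo et al. (2023) overcame this obstacle in FeDXL by adding a second primitive, federated merging: clients publish predictions on individual examples, and other clients use them as passive inputs to the loss. Every merged prediction discloses information about one record, which FL is meant to avoid. This raises a basic question.

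> *How many predictions must be merged if averaging is free?*

Two known ideas improve on FeDXL's $O(\epsilon^{-4})$ for linear $f$. Variance reduction lowers the number of sampled pairs to $O(\epsilon^{-3})$. The debiasing protocol of Gopalan et al. (2025) estimates a pairwise mean to accuracy $\epsilon$ from $O(1/\epsilon)$ shared points, which also gives $O(\epsilon^{-3})$ over a run of gradient descent. Neither is optimal.

Our algorithm, **AnchorX**, merges the predictions of a few *anchor* examples and corrects their sampling error by averaging. It measures the change of the gradient over $m$ steps of length $\epsilon$, to accuracy $O(\epsilon)$, with only $m$ anchors. Each time scale therefore costs about one anchor per step, and there are only logarithmically many time scales.

Our contributions are the following.

- **Upper bound.** AnchorX finds an $\epsilon$-stationary point with $O(\epsilon^{-2}\log^2(1/\epsilon))$ merged predictions (Theorem 3.3). The same holds for general smooth functions of the prediction distribution (Theorem 3.5).
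- **Matching lower bound.** Every algorithm built from averaging and merging needs $\Omega(\epsilon^{-2})$ merged predictions, even for linear $f$ and two clients (Theorem 4.1). For convex objectives both bounds are $\epsilon^{-1}$, up to logarithms.
- **A standard loss that averaging cannot handle.** Without merging, a one-parameter convex problem with the hinge similarity loss has complexity $2^{\Omega(\epsilon^{-2/3})}$ (Theorem 4.2).

## 2. Related Work

**FL for X-risks.** Guo et al. (2023) introduced the problem and the two primitives, and asked whether their $O(\epsilon^{-3})$ rounds can be reduced to $O(\epsilon^{-2})$. Vangapally et al. (2026) obtain the rates of FeDXL for linear $f$ under cyclic participation. AnchorX attains $O(\epsilon^{-2})$ rounds as a by-product. Our subject is the last column of Table 1, for which we know of no earlier lower bound.

**Table 1.** Cost of finding an $\epsilon$-stationary point. Constants and the dependence on $N$ are omitted, and $n=\max_i|\mathcal S_1^i|$. Rows marked † are direct applications of the cited technique.

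| Method | $f$ | Rounds | Samples | Merged predictions |
|---|---|---|---|---|
| FeDXL1 (Guo et al., 2023) | linear | $\epsilon^{-3}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| FeDXL2 (Guo et al., 2023) | $f'$ Lipschitz | $\sqrt n\,\epsilon^{-3}$ | $n\epsilon^{-4}$ | $n\epsilon^{-4}$ |
| SPIDER† (Fang et al., 2018) | linear | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Debiasing† (Gopalan et al., 2025) | linear | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-3}$ |
| **Theorem 3.3** | $f''$ Lipschitz | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-2}\log^2(1/\epsilon)$ |
| **Theorem 4.1** | linear | – | – | $\Omega(\epsilon^{-2})$ |

**Centralized Algorithms for DXO.** SOX (Wang & Yang, 2022) and MSVR (Jiang et al., 2022) track the inner function separately for each example. Multilevel Monte Carlo avoids this (Hu et al., 2021). These methods have no reason to distinguish shared predictions from local ones.

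**Debiasing and Variance Reduction.** The closest work to our upper bound is Gopalan et al. (2025). For linear $f$ and a single model, estimator (2) is their protocol. They prove that its communication is optimal for one estimate. Estimator (4) is a jackknife form of the classical one-step correction (Quenouille, 1956; van der Vaart, 1998). Arranging gradient differences on a binary tree comes from private optimization (Asi et al., 2021; Arora et al., 2023).

**Lower Bounds.** We model averaging by statistical queries (Kearns, 1998) on tuples of examples (Blum et al., 2003). Such queries suffice for convex ERM (Feldman et al., 2017). Feldman & Ghazi (2017) showed that queries on pairs can be exponentially stronger than queries on single examples in PAC learning. That is the qualitative phenomenon behind Section 4, but it does not count disclosed examples. Bell et al. (2020) and Ghazi et al. (2023) study pairwise statistics under local privacy. Our constructions borrow the chain idea of Carmon et al. (2020) and Arjevani et al. (2023), bilinear keys in the style of Blom (1984), and the selection gadget of Sherstov (2011).

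## 3. AnchorX for DXO

For a multiset $U$, we write $\mathbb E_{z\sim U}$ for the average over $U$. We put $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\ell(w,z,z')=\ell(h(w,z),h(w,z'))$. The symbols $c$, $C$ and $O(\cdot)$ depend only on the constants in the assumptions. They never depend on $d$, $d_o$, $N$ or the sizes of the data sets.

### 3.1 Averaging and merging

An algorithm knows $f$ and $\ell$, and the network $h$ is a black box that returns values and Jacobians. The algorithm may be randomized, has unlimited computation, and adaptively makes calls of two kinds. All answers are public.

- An **averaging call** names a client and a randomized local procedure $\varphi$. The procedure reads at most $K$ fresh uniform examples from that client's data sets. It evaluates $(h,\nabla h)$ on them at most $K$ times, at adaptively chosen models, and outputs a number in $[-1,1]$. The answer is any number within $\tau$ of $\mathbb E\varphi$.
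- A **merging call** names a model $w$ and an example $z$. The example is either a fresh uniform draw from a named data set or one that was merged before. The answer is $(h(w,z),\nabla h(w,z))$.

For example, an averaging call can return one coordinate of the expected model after several local SGD steps. The tolerance $\tau$ is what separates the two primitives, because an exact minibatch average can be designed to encode all of its summands.

### 3.2 AnchorX for linear and nonlinear $f$

For multisets $U$ and $V$, let $g_V(w,z)=\mathbb E_{z'\sim V}\ell(w,z,z')$ and $F_{U,V}(w)=\mathbb E_{z\sim U}f(g_V(w,z))$. Independently draw small **anchor** batches $A\sim P^m$, $A'\sim P'^m$ and large **local** batches $B\sim P^b$, $B'\sim P'^b$. We allow $b=\infty$, which means $B=P$ and $B'=P'$. Define

$$
\hat F=F_{B,A'}+F_{A,B'}-F_{A,A'}. \tag{2}
$$

Every pair in (2) contains an anchor, so predictions on $B$ and $B'$ need not be merged. With $s_z=h(w,z)$, three rounds compute $\nabla\hat F(w)$.

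1. **Merge.** Broadcast $s_a$ for every anchor $a\in A\cup A'$.
2. **Average.** For $a\in A$, compute $g_{B'}(w,a)$ and $v_a=\mathbb E_{z'\sim B'}\nabla_1\ell(s_a,s_{z'})$. For $a'\in A'$, compute $v_{a'}=\mathbb E_{z\sim B}f'(g_{A'}(w,z))\nabla_2\ell(s_z,s_{a'})$.
3. **Average.** Each client back-propagates through its own examples, and the server adds up

$$
\begin{aligned}
\nabla\hat F(w)={}&\mathbb E_{z\sim B}\nabla h(w,z)^\top f'(g_{A'}(w,z))\,\mathbb E_{a'\sim A'}\nabla_1\ell(s_z,s_{a'})\\
&+\mathbb E_{z'\sim B'}\nabla h(w,z')^\top\mathbb E_{a\sim A}f'(g_{B'}(w,a))\nabla_2\ell(s_a,s_{z'})\\
&+\mathbb E_{a\sim A}\nabla h(w,a)^\top f'(g_{B'}(w,a))v_a+\mathbb E_{a'\sim A'}\nabla h(w,a')^\top v_{a'}-\nabla F_{A,A'}(w).
\end{aligned}
$$

The values $g_{B'}(w,a)$ are not needed when $f$ is linear.

> **Algorithm 1: AnchorX**
>
> **Require** $w_0$, a step length $\eta\le 1/2$ and an even $T$. Set $J=\lceil\log_2(1/\eta)\rceil$, $m_j=(J+1)2^j$ and $b_j=\lceil4^j2^{(J-j)/2}\rceil$.
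>
> **For** $t=0,\dots,T-1$:
> 1. Let the *level* $j$ of step $t$ be the largest $j\le J$ such that $2^j$ divides $t$.
> 2. Draw fresh batches with $m=m_j$ and $b=b_j$. They define $\hat F_t$.
> 3. If $j=J$, set $G_t=\nabla\hat F_t(w_t)$. Otherwise set $s=t-2^j$ and $G_t=G_s+\nabla\hat F_t(w_t)-\nabla\hat F_t(w_s)$.
> 4. Set $w_{t+1}=w_t-\eta G_t/\|G_t\|$, with $0/0=0$.
>
> **Output** $\hat w=w_t$, with $t$ uniform among the $T/2$ steps of smallest $\|G_t\|$.

**Assumption 3.1.**

- $h(\cdot,z)$ and its Jacobian are Lipschitz, uniformly in $z$.
- $\ell$ and $\nabla\ell$ are Lipschitz on a convex set containing all pairs of predictions.
- Either $f$ is linear, or $\ell$ takes values in a compact interval on which $f$, $f'$ and $f''$ are Lipschitz.
- $F(w_0)-\inf F\le\Delta$ for a constant $\Delta$.

**Lemma 3.2.** *Under Assumption 3.1, the error $\mathcal E=\nabla\hat F-\nabla F$ satisfies, for all fixed $w,w'$,*

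$$
\|\mathcal E(w)\|_{L^2}\le C\Big(\frac1m+\frac1{\sqrt b}\Big),\qquad
\|\mathcal E(w)-\mathcal E(w')\|_{L^2}\le C\|w-w'\|\Big(\frac1m+\frac1{\sqrt b}\Big). \tag{3}
$$

**Theorem 3.3.** *Let Assumption 3.1 hold, let $\epsilon\le1/2$, and set $\eta=c\epsilon$.*

*(a) With $T=2\lceil\eta^{-2}\rceil$, Algorithm 1 ensures $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$. It merges $O(\epsilon^{-2}\log^2(1/\epsilon))$ predictions, and uses $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-3})$ samples in total.*

*(b) Let $F$ be convex on a compact convex set $\mathcal W\ni w_0$ of constant diameter. With Frank–Wolfe updates in line 4, the last iterate satisfies $\mathbb EF(w_T)-\min_{\mathcal W}F\le\epsilon$ after $O(\epsilon^{-1}\log^3(1/\epsilon))$ merged predictions.*

*Both merging bounds also hold in the model of Section 3.1, with $K=1$, and with the number of averaging calls and $1/\tau$ polynomial in $N,d,d_o,1/\epsilon$.*

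**Remark.** Besides one model-sized vector, a client exchanges $O(d_o\log^2(1/\epsilon))$ numbers per round on average. Its expected sample cost is $O(1/(N\epsilon^3))$. Assumption 3.1 adds one condition to those of Guo et al. (2023), namely that $f''$ is Lipschitz. Without it, a different batch schedule merges $O(\epsilon^{-5/2})$ predictions (Appendix B.4).

**Novelty of Analysis.** The second bound in (3) says that the fast rate $1/m$ survives differencing, even through a nonlinear $f$. Over $2^j$ steps the model moves by at most $2^j\eta$, so about $2^j$ anchors give error $\eta$. This cost is paid once every $2^j$ steps. With the usual rate $1/\sqrt m$, the cost would be $4^j$, and the longest time scale would dominate.

### 3.3 AnchorX for general non-decomposable objectives

The pairwise form of (1) is not essential. For a distribution $\mu$ on the pooled data, let

$$F(w;\mu)=\Phi\big(\text{law of }h(w,z)\text{ for }z\sim\mu\big),$$

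where $\Phi$ is known, and consider $F(w)=F(w;P)$. Labels may be appended to the predictions. Let $\Phi_m(s_1,\dots,s_m)$ be the value of $\Phi$ at an empirical law, which is the usual minibatch loss. We score each local example by its marginal contribution to the anchor batch:

$$
\hat F(w)=\mathbb E_{z\sim B}\big[(m+1)\,\Phi_{m+1}(s_A,s_z)-m\,\Phi_m(s_A)\big],\qquad s_A=(s_a)_{a\in A}. \tag{4}
$$

Given $s_A$, this is an average over single examples. Its gradient again takes three rounds: merge $s_A$, average the partial derivatives with respect to $s_A$, and back-propagate.

**Assumption 3.4.**

- $h(\cdot,z)$ and all $\Phi_m$ are differentiable and $C$-Lipschitz, and $F(w_0)-\inf F\le\Delta$.
- $\nabla_wF(w;\mu)$ is three times continuously differentiable in $\mu$ on the simplex.
- For $0\le j\le3$ and zero-mass directions with $\|\nu_i\|_1\le1$, the vector $D_\mu^j\nabla_wF(w;\mu)[\nu_1,\dots,\nu_j]$ has norm at most $C$ and is $C$-Lipschitz in $w$.

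**Theorem 3.5.** *Under Assumption 3.4, estimator (4) satisfies (3), and all conclusions of Theorem 3.3 hold.*

**Remark.** Assumption 3.4 holds for any fixed formula that alternates averages over examples with sufficiently smooth maps (Appendix A).

## 4. Lower Bounds for Federated Merging

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le c$, $K,Q\ge1$ and $\tau,\delta\in(0,1]$ satisfy*

$$\Lambda:=\ln\frac{QK}{\tau\delta\epsilon}\le c\,\epsilon^{-2}.$$

*Consider any algorithm that makes at most $Q$ averaging calls and $M$ merging calls, and outputs $\hat w$.*

*(a) If $M\le c\,\epsilon^{-2}$, there are an instance of (1) and valid answers for which $\Pr(\|\nabla F(\hat w)\|<2\epsilon)\le\delta$.*

*(b) If $M\le c\,\epsilon^{-1}$ and $\hat w$ lies in the unit ball $\mathcal W$, there are an instance with $F$ linear on $\mathcal W$ and valid answers for which $\Pr(F(\hat w)-\min_{\mathcal W}F<2\epsilon)\le\delta$.*

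*Both instances satisfy Assumption 3.1 with absolute constants. They have $N=2$, $f(x)=x$, $d\le\epsilon^{-3}$ and $d_o\le C(K+\Lambda)/\epsilon$.*

**Remark.** Theorems 3.3 and 4.1 match up to logarithms. Choosing the merged examples carefully does not change the exponent in (a). If each is selected from $n\ge2$ fresh candidates by an arbitrary rule, such as hard-negative mining, then $\Omega(\epsilon^{-2}/\log n)$ merging calls are still needed (Appendix D.3).

**Novelty of Analysis.** The objective descends with slope about $\epsilon$ along $r\approx1/\epsilon$ consecutive links. The direction of each link is an $r\times r$ sign matrix. Entry $(i,j)$ can be decoded from a prediction of type $i$ on one client together with a prediction of type $j$ on the other. Averages on either client reveal almost nothing about it. A merged prediction exposes only one row or column of the current link, so each of the $r$ links costs $\Omega(r)$ predictions.

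The loss in Theorem 4.1 is designed for the proof. The need for merging also appears with a standard loss.

**Theorem 4.2.** *Let one client hold a distribution of unit vectors $z$ and another a distribution of unit vectors $z'$. For a suitable dimension $O(\epsilon^{-2/3})$, any algorithm that makes no merging calls and estimates $\mathbb E\langle z,z'\rangle_+$ within $\epsilon$, with probability $2/3$ on all such inputs, has*

$$Q\,\tau^{-2}\,4^K\ge2^{\Omega(\epsilon^{-2/3})}.$$

*The same holds for finding an $\epsilon$-minimizer of $\mathbb E\langle wz,z'\rangle_+-\lambda w$ over $w\in[0,1]$, for a suitable known $\lambda$.*

**Remark.** Kasiviswanathan et al. (2011) show that an interactive locally private protocol with $n$ users, one message per user and constant privacy parameter can be simulated to statistical distance $\beta$ by $O(n)$ expected statistical queries of tolerance $\Theta(\beta/n)$. Such protocols therefore need $2^{\Omega(\epsilon^{-2/3})}$ users for this one-parameter convex problem.

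## 5. Conclusion

Non-decomposability has a measurable cost in FL. ERM needs no merged predictions, whereas smooth X-risks need $\tilde\Theta(\epsilon^{-2})$ in the worst case. Up to logarithms, this is one prediction per step of gradient descent. The cost does not grow when the pairwise loss is replaced by a general smooth function of the pooled predictions.

## 6. Limitations and Potential Negative Societal Impacts

The bounds differ by logarithmic factors. If only $f'$ is Lipschitz, the optimal exponent remains between $2$ and $5/2$. The lower bounds need $d_o$ to grow with $1/\epsilon$ and $K$, so they do not cover scalar predictions. Some restriction on $K$ is unavoidable, because a procedure that reads a whole data set can output any bit of it. Our sample counts measure network evaluations, and AnchorX evaluates the loss $\ell$ itself $\tilde O(\epsilon^{-4})$ times. We report no experiments. Finally, disclosing few predictions is not differential privacy and should not be presented as such.

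## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Arora, Bassily, González, Guzmán, Menart, Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Asi, Feldman, Koren, Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- Bell, Bellet, Gascón, Kulkarni. Private protocols for U-statistics in the local model and beyond. *AISTATS*, 2020.
- Blom. An optimal class of symmetric key generation systems. *EUROCRYPT*, 1984.
- Blum, Kalai, Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Fang, Li, Lin, Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
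- Feldman, Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.
- Feldman, Guzmán, Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
- Ghazi, Kamath, Kumar, Manurangsi, Sealfon. On computing pairwise statistics with local differential privacy. *NeurIPS*, 2023.
- Gopalan, Meka, Raghavendra, Singhal, Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- Guo, Jin, Luo, Yang. FeDXL: Provable federated learning for deep X-risk optimization. *ICML*, 2023.
- Hu, Chen, He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- Jiang, Li, Wang, Zhang, Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. *NeurIPS*, 2022.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
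- Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- Quenouille. Notes on bias in estimation. *Biometrika*, 1956.
- Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- Vangapally, Wu, Chen, Guo. Communication-efficient federated AUC maximization with cyclic client participation. *TMLR*, 2026.
- Wang, Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. *ICML*, 2022.
- Yang. Algorithmic foundation of deep X-risk optimization. arXiv:2206.00439, 2022.

## Appendix A. Applications

Let $h$ be bounded, Lipschitz and smooth. AUC maximization with a smooth pairwise loss satisfies Assumption 3.1 with linear $f$. The KL formulation of partial AUC and the global contrastive loss satisfy it with $f$ a multiple of $\log$, because their exponential losses are bounded away from $0$ and $\infty$.

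For Assumption 3.4, call an expression $Y(w,\mu;z_1,\dots,z_p)$ *regular* if, for $j\le3$, both $D_\mu^jY$ and $D_\mu^j\nabla_wY$ are bounded and Lipschitz in $w$. The following operations produce regular expressions.

- A bounded, Lipschitz and smooth function of $h(w,z_1),\dots,h(w,z_p)$ is regular.
- Averaging one argument over $\mu$ preserves regularity, by the product rule.
- Applying a map with five bounded derivatives to finitely many regular expressions preserves regularity, by the chain rule.

This covers smooth triplet losses, nested X-risks of any fixed depth, and a fixed number of Sinkhorn iterations with a bounded smooth cost.

## Appendix B. Analysis of AnchorX for DXO

### B.1 Analysis of the estimator

*Proof of Lemma 3.2.* The gradient $\nabla_w\ell(w,z,z')$ is bounded and Lipschitz in $w$. For the first bound in (3), put

$$\xi_V(z)=f'(g_V(w,z))\nabla g_V(w,z).$$

For the second, let $\varrho=\|w-w'\|>0$, and let $\xi_V(z)$ be the difference of this expression at $w$ and $w'$, divided by $\varrho$. Writing $g=g_V(w,z)$ and $\bar g=g_V(w',z)$, we then have

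$$
\xi_V(z)=f'(g)\,\frac{\nabla g-\nabla\bar g}{\varrho}+\Big(\int_0^1f''(\bar g+s(g-\bar g))\,ds\Big)\frac{g-\bar g}{\varrho}\,\nabla\bar g .
$$

Each of $g$, $\bar g$, $\nabla g$, $\nabla\bar g$, $(g-\bar g)/\varrho$ and $(\nabla g-\nabla\bar g)/\varrho$ is an average over $z'\sim V$ of bounded terms. In both cases, $\xi_V(z)$ is a bounded Lipschitz function of these averages. For linear $f$, the averages $g$ and $\bar g$ do not occur, so $\ell$ need not be bounded.

Let $\xi=\xi_{P'}$. For every $z$ and every i.i.d. batch $V$ from $P'$, it follows that

$$
\|\xi_V(z)\|\le C,\qquad \mathbb E\|\xi_V(z)-\xi(z)\|^2\le C/|V|. \tag{5}
$$

The error to be bounded is $\mathbb E_B\xi_{A'}+\mathbb E_A\xi_{B'}-\mathbb E_A\xi_{A'}-\mathbb E_P\xi$, where the subscripts denote averages over $z$. It equals

$$
(\mathbb E_B-\mathbb E_P)\xi_{A'}+(\mathbb E_P-\mathbb E_A)(\xi_{A'}-\xi)+\mathbb E_A(\xi_{B'}-\xi). \tag{6}
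$$

Given $A'$, the first two terms are centered averages of $b$ and $m$ independent vectors. By (5), their mean squares are at most $C/b$ and $\frac1m\cdot\frac Cm$. By Jensen's inequality and (5), the third term has mean square at most $C/b$. ∎

### B.2 Analysis of gradient tracking

**Lemma B.1.** *Assume (3), and let line 4 be any rule with $\|w_{t+1}-w_t\|\le\eta$. Then $e_t=G_t-\nabla F(w_t)$ satisfies $\|e_t\|_{L^2}\le C\eta$. The first $T$ steps merge $O(J^2T+J/\eta)$ predictions and use $O(T/\eta+\eta^{-2})$ samples.*

*Proof.* The batches of step $t$ are independent of $w_0,\dots,w_t$. At level $j<J$ we have $\|w_t-w_s\|\le2^j\eta$, so (3) gives

$$\|e_t-e_s\|_{L^2}\le C2^j\eta\,\big(m_j^{-1}+b_j^{-1/2}\big).$$

At level $J$ the same bound holds for $e_t$ itself, because $2^J\eta\ge1$. The level of $s=t-2^j$ is strictly larger than $j$. Following these back-pointers therefore visits each level at most once, and

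$$
\|e_t\|_{L^2}\le C\eta\sum_{j=0}^J\Big(\frac1{J+1}+2^{-(J-j)/4}\Big)=O(\eta).
$$

At most $T/2^j$ steps have level $j<J$, and at most $1+T/2^J$ have level $J$. A step of level $j$ merges at most $4m_j$ predictions and draws at most $2(m_j+b_j)$ samples. The counts follow from $\sum_jm_j/2^j=(J+1)^2$ and $\sum_jb_j/2^j=O(2^J)$. ∎

### B.3 Analysis of Theorem 3.3

*Proof.* The objective is $L$-smooth for some $L=O(1)$.

(a) Smoothness gives $F(w_{t+1})\le F(w_t)-\eta\|G_t\|+\eta\|e_t\|+L\eta^2/2$. Summing over $t$,

$$
\frac1T\sum_t\|G_t\|\le\frac{\Delta}{\eta T}+\frac{L\eta}2+\frac1T\sum_t\|e_t\|.
$$

By Lemma B.1, the right side has $L^2$ norm $O(\eta)$. The output index $\hat t$ satisfies

$$\|G_{\hat t}\|\le\frac2T\sum_t\|G_t\|,\qquad \mathbb E\|e_{\hat t}\|^2\le\frac2T\sum_t\mathbb E\|e_t\|^2.$$

Hence $\|\nabla F(\hat w)\|_{L^2}=O(\eta)$, which is at most $\epsilon$ for small $c$. Lemma B.1 gives the costs.

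(b) Let $D\ge1$ bound the diameter of $\mathcal W$. Choose $y_t\in\arg\min_{y\in\mathcal W}\langle G_t,y\rangle$ and set $w_{t+1}=w_t+\frac\eta D(y_t-w_t)$. If $w_*$ is a minimizer and $F_*=F(w_*)$, then

$$\langle\nabla F(w_t),y_t-w_t\rangle\le\langle\nabla F(w_t),w_*-w_t\rangle+D\|e_t\|\le F_*-F(w_t)+D\|e_t\|.$$

Therefore

$$F(w_{t+1})-F_*\le(1-\eta/D)(F(w_t)-F_*)+\eta\|e_t\|+L\eta^2/2.$$

Taking expectations gives $\mathbb EF(w_T)-F_*\le e^{-\eta T/D}\Delta+O(\eta)$. Take $T=O(\epsilon^{-1}\log(1/\epsilon))$ and apply Lemma B.1.

For the model of Section 3.1, take $b_j=\infty$. The merging calls supply the anchors' predictions and Jacobians. Every remaining quantity in rounds 2 and 3 is, coordinate by coordinate, a mean of a bounded function of one example. Project the estimates of $g_{B'}$ onto the interval of Assumption 3.1. The tolerance then changes $\nabla\hat F$ by $O(\tau\sqrt{d+d_o})$, and it changes $G_t$ by at most $2(J+1)$ times as much. An inverse-polynomial $\tau$ preserves Lemma B.1. ∎

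### B.4 Outer functions without a Lipschitz second derivative

Suppose that only $f$ and $f'$ are Lipschitz. The first bound in (3) is unaffected. For differences we still have $\|\xi_V\|\le C$. We bound the third term of (6) at $w$ and $w'$ separately, and obtain

$$\|\mathcal E(w)-\mathcal E(w')\|_{L^2}\le C\big(\varrho/\sqrt m+(1+\varrho)/\sqrt b\big).$$

Run Algorithm 1 with $J=\lceil\frac12\log_2(1/\eta)\rceil$, $m_j=\lceil4^j2^{(J-j)/2}\rceil$ and $b_j\ge(J+1)^2/\eta^2$. Since $m_J\ge1/\eta$, the errors along the back-pointers again sum to $O(\eta)$. The merging cost per step is $O(\sum_jm_j/2^j)=O(\eta^{-1/2})$, which gives $O(\epsilon^{-5/2})$ in total.

## Appendix C. Analysis of AnchorX for General Objectives

*Proof of Theorem 3.5.* Let $H(\mu)$ be either $\nabla_wF(w;\mu)$ or $(\nabla_wF(w;\mu)-\nabla_wF(w';\mu))/\|w-w'\|$. After rescaling, its first three derivatives have norm at most $1$ with respect to $\|\cdot\|_1$. Let $\mu$ be the empirical law of $A=(a_1,\dots,a_m)$. Put $e_i=\delta_{a_i}-P$ and $e=\mu-P=\frac1m\sum_ie_i$.

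By Taylor's theorem,

$$
\Big\|(m+1)H\Big(\mu+\frac{\delta_z-\mu}{m+1}\Big)-mH(\mu)-H(\mu)-DH(\mu)[\delta_z-\mu]\Big\|\le\frac2m .
$$

Given $A$, the average of $DH(\mu)[\delta_z-\mu]$ over $z\sim B$ has mean $-DH(\mu)[e]$ and variance at most $4/b$. To prove (3), it thus suffices to show that

$$Z(\mu)=H(\mu)-DH(\mu)[\mu-P]$$

satisfies $\|Z(\mu)-H(P)\|_{L^2}=O(1/m)$.

**Bias.** Taylor's theorem gives

$$H(P)-Z(\mu)=\int_0^1(1-s)\,\frac1m\sum_iD^2H(\mu-se)[e_i,e]\,ds.$$

In the $i$-th summand, replace $a_i$ by an independent copy everywhere except in the argument $e_i$. This changes the summand by $O(1/m)$. The new summand has mean zero, because $e_i$ is centered and independent of everything else in it. So the bias is $O(1/m)$.

**Variance.** Replace $a_1$ by an independent copy $a_1'$, and put $\nu=\delta_{a_1'}-\delta_{a_1}$. The first-order terms cancel when $Z$ is differentiated:

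$$
\frac{d}{ds}Z\Big(\mu+\frac{s\nu}m\Big)=-\frac1m\,\mathcal L\Big[e+\frac{s\nu}m\Big],\qquad \mathcal L=D^2H\Big(\mu+\frac{s\nu}m\Big)[\nu,\cdot\,].
$$

Fix $s\in[0,1]$ and condition on $a_1,a_1'$. Then $\|\mathcal L\|\le2$, and resampling any $a_i$ with $i\ge2$ changes $\mathcal L$ by at most $4/m$. For distinct $i,j\ge2$, resampling $a_i$ inside $\mathcal L$ makes the mean of $\langle\mathcal Le_i,\mathcal Le_j\rangle$ zero. Hence $|\mathbb E\langle\mathcal Le_i,\mathcal Le_j\rangle|\le64/m$. The diagonal terms are at most $16$, so

$$\mathbb E\Big\|\mathcal L\Big[\frac1m\sum_{i\ge2}e_i\Big]\Big\|^2\le\frac{80}m,\qquad\Big\|\mathcal L\Big[\frac{e_1+s\nu}m\Big]\Big\|\le\frac8m .$$

Integrating over $s$ shows that replacing one anchor changes $Z$ by $O(m^{-3})$ in mean square. The Efron–Stein inequality, applied to each coordinate, bounds the variance of $Z$ by $O(m^{-2})$. This proves (3).

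The convergence arguments in Appendices B.2 and B.3 use only (3) and the smoothness of $F$. In the model of Section 3.1, the averaged partial derivatives of (4) are $O(m)$, so an inverse-polynomial tolerance again suffices. ∎

## Appendix D. Analysis of the Lower Bounds

### D.1 Locks

A *lock* is a uniformly random tuple

$$(W,\alpha,\beta,\alpha_0,\beta_0)\in\mathbb F_2^{k\times k}\times\mathbb F_2^k\times\mathbb F_2^k\times\mathbb F_2\times\mathbb F_2 .$$

Its *sign* is $\sigma=(-1)^{\alpha_0+\beta_0}$. Its *left keys* and *right keys*, generated from uniform seeds $p,q\in\mathbb F_2^k$, are

$$x=(p,\;W^\top p+\beta,\;\alpha^\top p+\alpha_0),\qquad y=(q,\;Wq+\alpha,\;\beta^\top q+\beta_0).$$

Define $\operatorname{dec}(x,y)=(-1)^{x_2^\top y_1+x_1^\top y_2+x_3+y_3}$.

**Lemma D.1.** *Every left key $x$ and right key $y$ of a lock satisfy $\operatorname{dec}(x,y)=\sigma$. The joint law of $\sigma$ and $n$ left keys with independent seeds is within total variation distance $2^{n-k}$ of the uniform law on $\{\pm1\}\times(\mathbb F_2^{2k+1})^n$. The same holds for right keys.*

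*Proof.* In the exponent of $\operatorname{dec}(x,y)$, each of $p^\top Wq$, $\alpha^\top p$ and $\beta^\top q$ occurs twice, which leaves $\alpha_0+\beta_0$.

The seeds $p_1,\dots,p_n$ are linearly dependent with probability at most $\sum_{i<n}2^{i-k}<2^{n-k}$. Given linearly independent seeds and $(\beta,\alpha_0,\beta_0)$, the pairs $(W^\top p_i,\alpha^\top p_i)$ are independent and uniform. Right keys are symmetric. ∎

### D.2 The hard instance

**Data.** Let $r$ be a positive multiple of $64$. Draw independent locks indexed by $(t,i,j)\in[r]^3$, with signs $\sigma_{tij}$. We call $t$ the *link*.

- An example in $\mathcal S_1^1$ consists of a type $i\in[r]$ and one left key for each lock $(t,i,j)$, for $t,j\in[r]$.
- An example in $\mathcal S_2^2$ consists of a type $j\in[r]$ and one right key for each lock $(t,i,j)$, for $t,i\in[r]$.
- Each of $\mathcal S_2^1$ and $\mathcal S_1^2$ is a single dummy example with $h\equiv0$.

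The first two sets contain all examples of the stated form. A uniform example therefore has a uniform type and independent uniform seeds. Each client holds keys of one side only.

The *card* $\kappa_t(z)\in[r]\times(\mathbb F_2^{2k+1})^r$ lists the type of $z$ and its $r$ keys for link $t$. For cards $\kappa=(i,x^1,\dots,x^r)$ and $\kappa'=(j,y^1,\dots,y^r)$, put $\operatorname{dec}(\kappa,\kappa')=\operatorname{dec}(x^j,y^i)$ and $j(\kappa')=j$. Fix unit vectors $e(\kappa)\in\mathbb R^{O(rk)}$, one for each possible card, with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability.

**Auxiliary functions.** Fix $C^\infty$ functions on $\mathbb R$ as follows.

- $\chi$ takes values in $[0,1]$, has $\chi(0)=1$, and vanishes on $[1/16,\infty)$.
- $\Gamma$ takes values in $[0,1]$, vanishes on $(-\infty,1/2]$, and equals $1$ on $[3/4,\infty)$.
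- $\Psi$ is nondecreasing, vanishes on $(-\infty,1/4]$, and has $\Psi'\ge1$ on $[1/2,3/4]$.
- $\rho$ has compact support and equals the identity on $[-1,1]$.

Write $w=(w_1,\dots,w_r)$ with blocks $w_t\in\mathbb R^{r\times r}$, under the Frobenius norm. The initial model is $0$. Let $u_t=(\sigma_{tij}/r)_{ij}$, which is a unit vector, and let $\pi(v)=v/\sqrt{1+\|v\|^2}$. Define the *progress* and the *gate* of link $t$ by

$$
\theta_t=\langle u_t,\pi(w_t)\rangle,\qquad
\gamma_t=\chi\Big(\sum_{s<t}(1-\Gamma(\theta_s))^2+\Gamma(\theta_t)^2\Big).
$$

Put $\tilde\gamma_t=\gamma_t\,\chi((1-\gamma_t)^2)^2$. On the support of $\gamma_t$ we have $\Gamma(\theta_t)\le1/4$, and on the support of any later gate we have $\Gamma(\theta_t)\ge3/4$. So the gates have disjoint closed supports.

Consequently, all partial derivatives of $\theta\mapsto\sum_t\tilde\gamma_t\theta_t$ on $[-1,1]^r$ are bounded by an absolute constant $C_1\ge1$. Set $c_0=1/(2C_1)$ and

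$$V(w)=\frac1r\sum_t\Big(\frac{c_0}4\sqrt{1+\|w_t\|^2}-\Psi(\theta_t)\Big).$$

**Network and loss.** For $z\in\mathcal S_1^1$ of type $i$ and for $z'\in\mathcal S_2^2$, let

$$
\begin{aligned}
h(w,z)&=\Big(V(w),\ \sum_t\gamma_t\,e(\kappa_t(z)),\ \sum_t\gamma_t\,\pi(w_t)_{i,\cdot}\Big),\\
h(w,z')&=\Big(0,\ \sum_t\gamma_t\,e(\kappa_t(z')),\ 0\Big).
\end{aligned}
$$

These formulas make sense for arbitrary strings in place of the keys. We have $d=r^3$ and $d_o=O(rk)$. For predictions $s=(s_0,s_1,s_2)$ and $s'$, let

$$
\ell(s,s')=2s_0-4c_0\sum_{\kappa,\kappa'}\chi(\|s_1-e(\kappa)\|^2)\,\chi(\|s_1'-e(\kappa')\|^2)\,\operatorname{dec}(\kappa,\kappa')\,\rho(s_{2,j(\kappa')}).
$$

This loss does not depend on the locks, so it can be given to the algorithm.

**Lemma D.2.** *With $f(x)=x$, the instance satisfies Assumption 3.1 with absolute constants, and*

$$
rF(w)=\frac{c_0}4\sum_t\sqrt{1+\|w_t\|^2}-U(\theta),\qquad U(\theta)=\sum_t\Psi(\theta_t)+c_0\sum_t\tilde\gamma_t\theta_t . \tag{7}
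$$

*Proof.* Call a map *tame* if its first and second derivatives have operator norms bounded by absolute constants. The maps $\pi$ and $v\mapsto\chi(\|v\|^2)$ are tame in every dimension. Tameness is preserved by composition, by blockwise application, by products of bounded maps, and by sums with disjoint closed supports.

It follows that the gates and the last two components of $h$ are tame. The bumps in $\ell$ have radius at most $1/4$ and centers at distance at least $1$, so $\ell$ is tame. The function $V$ has gradient norm $O(r^{-1/2})$ and a block-diagonal Hessian of norm $O(1/r)$.

For $\gamma\in[0,1]$ and distinct cards $\kappa,\tilde\kappa$,

$$\|\gamma e(\kappa)-e(\tilde\kappa)\|^2\ge\gamma^2-\gamma+1\ge3/4 .$$

So only the true cards of the active link contribute to $\ell$. By Lemma D.1, non-dummy examples of types $i$ and $j$ have loss

$$2V(w)-4c_0\sum_t\tilde\gamma_t\,\sigma_{tij}\,\pi(w_t)_{ij}.$$

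The first term is present whenever $z$ is not a dummy, which has probability $1/2$. The second is present only when neither example is a dummy, which has probability $1/4$. Averaging over $i,j$ gives (7). Finally, (7) implies $F(0)-\inf F\le\Psi(1)+1$. ∎

**Lemma D.3.** *There is an absolute constant $c_1\in(0,1]$ such that $\theta_r<1/4$ implies $\|\nabla F(w)\|\ge c_1/r$.*

*Proof.* We first find a link $s$ with $\theta_s\le3/4$ and $a:=\partial_sU\ge c_0$.

If some $\theta_s$ lies in $[1/2,3/4]$, then $\partial_sU\ge1-c_0C_1=1/2\ge c_0$. Otherwise every $\Gamma(\theta_t)$ is locally constant and equal to $0$ or $1$. In that case let $s$ be the first link with $\theta_s<1/2$. Locally $\tilde\gamma_s=1$ and the other gates vanish, so $\partial_sU\ge c_0$. In both cases $a\le C_2$ for an absolute constant $C_2$.

Write $\pi(w_s)=\theta_su_s+v$ with $v\perp u_s$, and put $\omega=(1-\theta_s^2-\|v\|^2)^{1/2}$. The Jacobian of $\pi$ at $w_s$ is $\omega(I-\pi(w_s)\pi(w_s)^\top)$. Hence

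$$
r\nabla_{w_s}F=\Big(\frac{c_0}4\theta_s-a\omega(1-\theta_s^2)\Big)u_s+\Big(\frac{c_0}4+a\omega\theta_s\Big)v .
$$

The norm of the right side is a continuous function of $(a,\theta_s,\|v\|)$ on the fixed compact set

$$c_0\le a\le C_2,\qquad\theta_s\le3/4,\qquad\theta_s^2+\|v\|^2\le1.$$

It suffices to show that it has no zero there. At a zero, the first coefficient forces $\theta_s\ge0$, and the second term then forces $v=0$. This gives $\frac{c_0}4\theta_s=a(1-\theta_s^2)^{3/2}\ge c_0(7/16)^{3/2}>c_0/4$, which is impossible. ∎

### D.3 Analysis of Theorem 4.1

*Proof of (a).* Take $r=64\lfloor c_1/(128\epsilon)\rfloor$, so that $c_1/r\ge2\epsilon$. For small $c$ we have $M<r^2/64$. We bound the success probability over random locks. Some fixed choice of locks then satisfies the same bound.

**Bookkeeping.** We maintain a current link $t^*$, initially $1$, and a set of *open* locks, initially empty. The other locks are *closed*.

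- Merging an example of type $i$ from $\mathcal S_1^1$ opens the row $(t^*,i,\cdot)$.
- Merging an example of type $j$ from $\mathcal S_2^2$ opens the column $(t^*,\cdot,j)$.
- After every $r/64$ merging calls, we open all locks of link $t^*$ and increase $t^*$ by one.

Repeated examples are treated in the same way. Throughout the run, $t^*\le r$, and each link $t\ge t^*$ has at most $r^2/64$ open locks.

Call $w$ *lucky* if $\theta_t(w)\ge1/4$ for some $t\ge t^*$. By Cauchy–Schwarz, the open signs contribute at most $1/8$ to such a $\theta_t$. If the closed signs are uniform and independent of $w$, Hoeffding's inequality therefore gives

$$\Pr(w\text{ is lucky})\le p_0:=r\,e^{-r^2/128}. \tag{8}$$

Let $h^*$ be $h$ with $\Psi(\theta_t)$ and $\Gamma(\theta_t)$ replaced by $0$ for all $t\ge t^*$. If $w$ is not lucky, then $h=h^*$ in a neighborhood of $w$, so values and Jacobians agree. All gates after $t^*$ vanish in $h^*$. Thus $h^*(\cdot,z)$ depends only on the signs of links before $t^*$ and on the cards $\kappa_1(z),\dots,\kappa_{t^*}(z)$.

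**The ideal run.** Answer merging calls using $h^*$. Answer an averaging call $\varphi$ by the number $\bar\varphi$, defined as its mean output when $h$ is replaced by $h^*$ and every key of a closed lock is replaced by an independent uniform string.

Condition on the algorithm's coins and on the types and seeds of the examples that merging calls will draw. These are independent of the locks. The ideal run is then a deterministic process that reads only open locks. At every moment, given what it has read, the closed locks are independent and uniform. By (8), the model of each merging call is lucky with probability at most $p_0$, and so is the output.

**The ideal averages are valid.** Fix an averaging call and condition on the ideal run so far. Let $Y$ be the true mean of $\varphi$, viewed as a function of the closed locks. Then

$$\mathbb E(Y-\bar\varphi)^2=\mathbb E\big[(\varphi_1-\bar\varphi)(\varphi_2-\bar\varphi)\big],$$

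where $\varphi_1,\varphi_2$ are two executions that share the locks and are otherwise independent. Together they use at most $2K$ keys of each lock, all from the same side. They depend on the locks only through these keys and the signs. We make two replacements.

1. Replace the keys of closed locks by uniform strings independent of the signs. By Lemma D.1, this costs at most $r^32^{2K-k}$ in total variation.
2. Replace $h$ by $h^*$. The new executions are independent of the closed signs. They agree with the previous ones unless one of their at most $2K$ query points is lucky. By (8), this has probability at most $2Kp_0$.

After both replacements, $\varphi_1$ and $\varphi_2$ are independent with mean $\bar\varphi$. The product above lies in $[-4,4]$, so Markov's inequality gives

$$
\Pr(|Y-\bar\varphi|>\tau)\le8\tau^{-2}\big(r^32^{2K-k}+2Kp_0\big). \tag{9}
$$

**The real run.** Answer an averaging call by $\bar\varphi$ if this is within $\tau$ of the true mean, and by the true mean otherwise. These answers are valid. The real and ideal runs agree until an ideal average is invalid or a merging call has a lucky model.

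An output that is not lucky has $\theta_r<1/4$, so its gradient norm is at least $2\epsilon$ by Lemma D.3. By (8) and (9), the success probability is at most

$$(M+1)p_0+8Q\tau^{-2}\big(r^32^{2K-k}+2Kp_0\big).$$

The terms containing $p_0$ total at most $\delta/2$ when $\Lambda\le c\epsilon^{-2}$ and $c$ is small. The remaining term is at most $\delta/2$ for $k=2K+O(\Lambda)$. This gives $d_o=O((K+\Lambda)/\epsilon)$. ∎

*Proof of (b).* Use a single link and $r=64\lfloor c_0/(256\epsilon)\rfloor$. Keep the loss, and set

$$h(w,z)=(0,e(\kappa_1(z)),w_{i,\cdot}),\qquad h(w,z')=(0,e(\kappa_1(z')),0).$$

On the unit ball, $F(w)=-\frac{c_0}r\langle u_1,w\rangle$. If $\langle u_1,\hat w\rangle<1/4$, the suboptimality exceeds $3c_0/(4r)\ge3\epsilon$.

Fewer than $r/64$ merging calls open fewer than $r^2/64$ locks. The network does not involve the signs, so the preceding argument applies with $h^*=h$. It bounds the probability that $\langle u_1,\hat w\rangle\ge1/4$ by $\delta$. ∎

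**Selected examples.** An example selected from $n$ fresh candidates has density at most $n$ with respect to the uniform law, whatever the selection rule knows. Our answers depend only on the locks, the calls and the merged examples. Selection therefore multiplies the success probability by at most $n^M$. If $\ln(QK/(\tau\epsilon))\le c\epsilon^{-2}/2$, we may take $\delta=e^{-c\epsilon^{-2}/2}$ in (a). Constant success probability then requires $M=\Omega(\epsilon^{-2}/\log n)$.

### D.4 Analysis of Theorem 4.2

*Proof.* Use one lock and put $n=2k+2$. Rearrange its keys as $\bar x=(x_2,x_1,x_3,1)$ and $\bar y=(y_1,y_2,1,y_3)$ in $\{0,1\}^n$. By Lemma D.1, $\prod_i(-1)^{\bar x_i\bar y_i}=\sigma$. Let $\zeta\in\{\pm1\}^n$ be uniform subject to $\prod_i\zeta_i=1$. The clients' examples are the unit vectors

$$
z=\frac1{\sqrt{2n}}\big(\zeta_i,\ \zeta_i(-1)^{\bar x_i}\big)_{i\le n},\qquad z'=\frac1{\sqrt n}\big(1-\bar y_i,\ \bar y_i\big)_{i\le n},
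$$

with a fresh key, and a fresh $\zeta$, for each example. Then

$$\langle z,z'\rangle=\frac{S}{\sqrt2\,n},\qquad S=\sum_i\xi_i,\qquad \xi_i=\zeta_i(-1)^{\bar x_i\bar y_i}.$$

The vector $\xi$ is uniform subject to $\prod_i\xi_i=\sigma$. Its density with respect to independent uniform signs is $1+\sigma\prod_i\xi_i$.

For independent uniform signs, $S'=\xi_3+\dots+\xi_n$ is even. Averaging over $\xi_1$ and $\xi_2$ gives

$$
\mathbb E\Big[S_+\prod_i\xi_i\Big]=\mathbb E\Big[\frac{(S'+2)_+-2S'_++(S'-2)_+}4\prod_{i\ge3}\xi_i\Big]=\frac{(-1)^k}2\Pr(S'=0).
$$

Moreover $\Pr(S'=0)=\binom{2k}k4^{-k}\ge1/\sqrt{2n}$. Hence

$$\mathbb E\langle z,z'\rangle_+=\lambda+\sigma\lambda',\qquad|\lambda'|\ge\frac1{4n^{3/2}},$$

where $\lambda$ and $\lambda'$ depend only on $n$. Choose $k=\Theta(\epsilon^{-2/3})$ so that $|\lambda'|>2\epsilon$. An $\epsilon$-accurate estimate then determines $\sigma$. So does an $\epsilon$-minimizer of $\mathbb E\langle wz,z'\rangle_+-\lambda w=\sigma\lambda'w$ on $[0,1]$.

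Answer every averaging call by its mean under uniform keys, whenever this is valid. As in (9), with only the first replacement, such an answer is invalid with probability at most $8\tau^{-2}2^{2K-k}$. The means under uniform keys do not depend on $\sigma$. The success probability is therefore at most $\frac12+8Q\tau^{-2}2^{2K-k}$. Success with probability $2/3$ forces $Q\tau^{-2}4^K\ge2^k/48$. ∎
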